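# A Sharp Size Threshold for Graphon Estimation from Many Small Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of small networks can describe a graphon far more finely than any one of its members, provided that the nodes of different networks can be aligned. We determine when this happens. We observe $M$ networks with $n$ nodes each, drawn from a $k\times k$ histogram graphon whose entries are independent draws from a fixed law, and we let $k$ grow. The number of networks needed for consistent estimation has a sharp transition at $n^\star=2\log k/I$, where $I$ is the mutual information between a dyad and its connection probability. Above $n^\star$, maximum likelihood is consistent with $k^2\log^2k$ networks. For small networks, this is nearly the number needed when the latent positions are known. Below $n^\star$, no estimator improves on a constant with fewer than $\exp(\frac13(\log k)^{3/2})$ networks. The exponent $3/2$ is exact, down to networks with $O(\sqrt{\log k})$ nodes. Earlier identifiability results for general block models require at least $2k$ nodes.

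## 1 INTRODUCTION

Many network datasets consist of numerous small graphs, such as ego networks or food webs, whose node sets are unrelated. If the graphs are drawn from a common graphon, their number may compensate for their size. The obstacle is alignment: pooling requires knowing which nodes of different networks play the same role.

Sogan and Rebafka (2026a) propose to align all networks at once. Their Joint Graph Sorting estimator ranks the nodes of the whole collection by degree and builds a single $k\times k$ histogram. It is shown to be consistent when the number of networks is fixed and one of them has many more than $k$ nodes. They leave open the opposite regime, with many small networks. In quantitative form, the question is how many networks of size $n$ it takes to learn a graphon at resolution $k$.

We answer this question for typical histograms, meaning those with independent random entries. In this model the expected degrees are nearly equal, and a network with $o(k)$ nodes is useless on its own.

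**Main contributions.** The following table gives the number of networks that is necessary and sufficient for consistent estimation.

| Network size | Number of networks |
|---|---|
| $(1+\varepsilon)n^\star\le n\le k^{o(1)}$ | $k^{2+o(1)}$ |
| $C\sqrt{\log k}\le n\le(1-\varepsilon)n^\star$ | $\exp\big(\Theta((\log k)^{3/2})\big)$ |
| $n\le(2-\varepsilon)\sqrt{\log_2k}$ | more than $\exp(k^{\varepsilon})$ |

1. Above $n^\star=2\log k/I$, we show that joint estimation succeeds with $k^2\log^2k$ networks. For $n=O(\log k)$, no two of these networks have more than four blocks in common, with high probability. The information is thus recovered without any sizeable overlap between networks.
2. Below $n^\star$, we show that polynomially many networks give no improvement over a constant estimate. The threshold is sharp, including its constant.
3. We determine the growth of the sample size below the threshold. It is superpolynomial, but only of order $k^{\Theta(\sqrt{\log k})}$.

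**Related Works.** Optimal rates for one network are due to Gao et al. (2015) and Klopp et al. (2017). Consistency for $k$ blocks then requires $k/n\to0$. For collections, Xu et al. (2021) use optimal transport, while Chabert-Liddell et al. (2024) and Rebafka (2024) fit a shared block model. Ramezanpour et al. (2025) match motif densities and bound the error in cut distance. That distance does not separate our graphons, which converge in it to a constant.

Generic identifiability of $k$-block models was proved by Allman et al. (2011) for $n$ of order $k^4$, and by Celisse et al. (2012) for $n\ge2k$. Grzesik et al. (2024) identify models with distinct degrees among all graphons from $2k+1$ nodes. These results assume that the law of the network is known exactly. When the entries are 0 or 1, our problem is the reconstruction of a random graph from random induced subgraphs. McGregor and Sengupta (2022) obtain exact reconstruction from subgraphs of size polynomial in $k$. We obtain approximate reconstruction from subgraphs of logarithmic size. Chatterjee and Diaconis (2023) show that $2\log_2k$ is the threshold for one random graph to occur inside another. The main difficulty here is that the large graph is unknown.

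Several of our tools are borrowed. Lemma A.4 is a subsampling theorem in the style of Alon et al. (2003), proved by the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). The lower bound combines the orthogonal decomposition of Janson and Nowicki (1991) with a truncated second moment, as in Arias-Castro and Verzelen (2014). Isolating blocks by rooted motif densities follows Lovász and Sós (2008); see also Sogan and Rebafka (2026b). The likelihood argument is the classical one of Wong and Shen (1995).

## 2 BACKGROUND

**Graphon.** Write $[k]=\{1,\dots,k\}$, and let $\mathcal B_k$ be the set of symmetric matrices in $[0,1]^{k\times k}$. A matrix $B\in\mathcal B_k$ defines the histogram graphon $W_B(u,v)=B_{\lceil ku\rceil,\lceil kv\rceil}$. A network with $n$ nodes is generated by

$$z_1,\dots,z_n\overset{\text{i.i.d.}}{\sim}\mathrm{Uniform}[k],\qquad A_{uv}\mid z\sim\mathrm{Bernoulli}(B_{z_uz_v})\quad\text{independently for }u<v.$$

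Only $A$ is observed. Its law is denoted by $P_B^n$, or by $P_B$. Deleting nodes shows that the total variation distance $\mathrm{TV}(P^n_B,P^n_{B'})$ is nondecreasing in $n$.

**Graphon identifiability.** Relabeling the latent space does not change $P_B$. We therefore use the loss

$$\delta^2(\widehat W,W)=\inf_\varphi\iint\big(\widehat W(\varphi(u),\varphi(v))-W(u,v)\big)^2\,du\,dv,$$

where $\varphi$ ranges over the measure-preserving maps of $[0,1]$.

**Condition 2.1 (Typical histogram).** The entries $(B_{xy})_{x\le y}$ are independent with a common law $\nu$ on $[0,1]$. This law does not depend on $k$, and has mean $p$ and variance $\sigma^2>0$.

The condition is assumed throughout. We put $\mathrm{MISE}(\widehat W)=\mathbb E\,\delta^2(\widehat W,W_B)$, where the expectation includes $B$. The constant estimator $p$ has MISE $\sigma^2$. Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws, with natural logarithms, and set

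$$I=\int\mathrm{kl}(b,p)\,\nu(db)>0,\qquad n^\star=\frac{2\log k}{I}.$$

## 3 JOINT MAXIMUM LIKELIHOOD ESTIMATOR

### 3.1 Estimation

We observe networks $A^{(1)},\dots,A^{(M)}$ that are independent given $B$. When they all have $n$ nodes, we consider

$$\widehat B\in\arg\max_{B'\in\mathcal B_k}\prod_{m=1}^MP_{B'}(A^{(m)}),\qquad\widehat W=W_{\widehat B}.$$

Node $u$ of a network $A$ is assigned to the block $\widehat z_u$ with the largest posterior probability under $\widehat B$. Ties go to the smallest index. Neither step uses $\nu$.

**Complexity.** We know no efficient way to compute $\widehat B$. Our results concern the information in the data.

### 3.2 Theoretical results

All limits are taken as $k\to\infty$, with $\varepsilon\in(0,1)$ fixed. We say that $B$ is *$(n,\tau,\eta)$-rigid* if, for every $B'\in\mathcal B_k$ with $\mathrm{TV}(P_B^n,P_{B'}^n)\le\tau$, there is a permutation $\pi$ of $[k]$ such that

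$$\frac1{k^2}\sum_{x,y}\big|B'_{xy}-B_{\pi(x)\pi(y)}\big|\le\eta.$$

The competitor $B'$ is arbitrary and may depend on $B$.

**Proposition 3.1 (Rigidity above the threshold).** *Let $n=\lceil(1+\varepsilon)n^\star\rceil$ and $\tau=(\log k)^{-1/4}$. For some $\eta_k\to0$, the matrix $B$ is $(n,\tau,\eta_k)$-rigid with probability tending to one.*

A direct union bound over $B'$ does not prove this, since $B'$ has as many parameters as $B$. We apply the union bound to submatrices of polylogarithmic size instead. For each such submatrix, the networks it generates can be explained by $B$ only through a short list of blocks. Shortness of the list allows the explanations of individual networks to be merged into a single map.

**Proposition 3.2 (Rigidity at high precision).** *There is an absolute constant $C_0$ such that the conclusion of Proposition 3.1 also holds for $n=\lceil C_0\sqrt{\log k}\rceil$ and $\tau=\exp(-C_0(\log k)^{3/2})$.*

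The next result shows that such precision is needed all the way up to the threshold.

**Proposition 3.3 (Compression below the threshold).** *Let $n=\lfloor(1-\varepsilon)n^\star\rfloor$.*

*(i) There are a statistic $T(B)$ with at most $\exp(k^{7/4})$ values and probability laws $Q_t$ such that*

$$\mathbb E\,\mathrm{TV}(P_B,Q_{T(B)})\le\exp\big(-(\tfrac12-o(1))(\log k)^{3/2}\big).$$

*(ii) The joint law of $(B,z_1,A)$ is within $o(1)$, in total variation, of a law under which the three are independent.*

By (ii), nodes cannot be aligned below the threshold even if $B$ is known. We now state the main results.

**Theorem 3.4 (Consistency).** *Let $n\le k$. Then $\mathrm{MISE}(W_{\widehat B})\to0$ in each of the following cases.*

*(i) $n\ge(1+\varepsilon)n^\star$ and $M\ge k^2\log^2k$.*

*(ii) $n\ge C_0\sqrt{\log k}$ and $M\ge\exp(3C_0(\log k)^{3/2})$.*

*In case (i), there is also a permutation $\pi$, depending only on $B$ and $\widehat B$, such that $\mathbb P(\pi(\widehat z_u)=z_u)\to1$ for each node $u$ of a further network of size $n$.*

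**Theorem 3.5 (Impossibility).** *Let the networks have arbitrary sizes $n^{(1)},\dots,n^{(M)}$. Every graphon-valued estimator has $\mathrm{MISE}\ge\sigma^2-o(1)$ in each of the following cases.*

*(i) $M\le\exp(\frac13(\log k)^{3/2})$, and the sum of $(n^{(m)})^2$ over the networks with $n^{(m)}>(1-\varepsilon)n^\star$ is $o(k^2)$.*

*(ii) $M\le\exp(k^\varepsilon)$, and every network has at most $(2-\varepsilon)\sqrt{\log_2k}$ nodes.*

Case (i) contains the lower bounds in the first two rows of the table. It also shows that a network with $o(k)$ nodes cannot be usefully analyzed alone. Joint analysis therefore reduces the required network size exponentially.

## 4 NUMERICAL ILLUSTRATION

The table gives rounded values of $n^\star$. These are evaluations of the asymptotic formula, and no simulations were run.

| $\nu$ | $I$ | $k=10^2$ | $k=10^3$ | $k=10^6$ |
|---|---|---|---|---|
| Uniform on $[0,1]$ | $\log2-\frac12$ | 48 | 72 | 143 |
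| Uniform on $\{0,0.8\}$ | $0.423$ | 22 | 33 | 65 |
| Uniform on $\{0,1\}$ | $\log2$ | 13 | 20 | 40 |

## 5 CONCLUSION

For typical histograms, small networks above size $2\log k/I$ need only slightly more data than aligned ones. Below that size, polynomially many of them are of no use.

Several questions remain. We do not know whether a polynomial-time method succeeds with $n=O(\log k)$. A polylogarithmic gap remains above the threshold, and the constant in front of $(\log k)^{3/2}$ is not determined. Finally, our results are average-case statements under Condition 2.1, and they do not cover smooth graphons.

---

# Supplementary Materials

## A PROOFS OF THEORETICAL RESULTS

**Definition A.1 (Notations).**

(i) **Constants.** The positive constants $c$ and $C$ may depend on $\nu$ and $\varepsilon$, and may change from line to line. Inequalities are claimed for large $k$.

(ii) **Dyads.** We put $D=\binom n2$. For $U\subset[n]$, $D(U)$ is the number of dyads meeting $U$. Thus $D(U)\ge|U|(n-1)/2$.

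(iii) **Labelings.** The Hamming distance is $d_H$. For a sequence $x$ of labels, $B[x]$ is the matrix $(B_{x_ax_b})_{a,b}$.

### A.1 Proof of Proposition 3.1

Here $n=\lceil(1+\varepsilon)n^\star\rceil\asymp\log k$, so that

$$I\,D(U)\ge(1+\varepsilon/2)\,|U|\log k\qquad\text{for all }U\subset[n].\tag{1}$$

For $a,b\in[0,1]$, put $\bar b=(1-1/n)b+p/n$ and

$$\ell(a,b)=a\log\frac{\bar b}p+(1-a)\log\frac{1-\bar b}{1-p}=\mathrm{kl}(a,p)-\mathrm{kl}(a,\bar b).$$

The score $\ell$ is affine in $a$, and $|\ell|\le C\log n$. Moreover,

$$\mathbb E\,e^{\ell(a,b)}=1\tag{2}$$

in two situations: when $a\in\{0,1\}$ is fixed and $b\sim\nu$, and when $b$ is fixed and $a\sim\mathrm{Bernoulli}(p)$. If $b\sim\nu$ and $a\mid b\sim\mathrm{Bernoulli}(b)$, then $\mathbb E\,\ell(a,b)=I-O(1/n)$, because $\mathrm{kl}(b,\bar b)\le-\log(1-1/n)$.

For a network $A$ and $s\in[k]^n$, let $L_U(A,s)$ be the sum of $\ell(A_{uv},B_{s_us_v})$ over the dyads meeting $U$, and let $L=L_{[n]}$. We call $s$ a *fit* of $A$ if $s$ is injective and

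$$L_U(A,s)\ge I\,D(U)-n^{7/4}\qquad\text{for all }U\subset[n].$$

**Lemma A.2 (The true labels).** *With probability tending to one, $B$ has the following property. With probability at least $1-1/n$ over $(z,A)$, the labeling $z$ is a fit of $A$, and*

$$L(A,s)\le ID-c\,d_H(s,z)^2+Cn^{7/4}\qquad\text{for all }s\in[k]^n.\tag{3}$$

*Proof.* By Markov's inequality, it suffices to bound the failure probability by $n^{-2}$ under the joint law of $(B,z,A)$. The labeling $z$ is injective except with probability at most $n^2/k$. We condition on an injective $z$ and rename the blocks so that $z_u=u$.

By Hoeffding's inequality, a sum of at most $D$ independent terms bounded by $C\log n$ deviates from its mean by $n^{7/4}/2$ with probability at most $\exp(-cn^{3/2}/\log^2n)$. This permits union bounds over $(n+1)^n$ events. In particular $z$ is a fit, except with negligible probability.

For $s\in[k]^n$, put $U=\{u:s_u>n\}$ and $V=\{u\notin U:s_u\ne u\}$. Then $d_H(s,z)=|U|+|V|$.

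The entries of $B$ that occur in $L_U(A,s)$ are independent of $A$, and the entries of $A$ are i.i.d. Bernoulli$(p)$. Hence $\mathbb Ee^{L_U(A,s)}=1$ by (2). At most $k^{|U|}n^n$ labelings give the same $U$. Except with probability $(2n)^ne^{-n^{7/4}}$, we therefore have, for every $s$,

$$L_U(A,s)\le|U|\log k+n^{7/4}.\tag{4}$$

There are at most $(n+1)^n$ choices of $U$ together with the restriction of $s$ to $U^c$. Apply Hoeffding's inequality first to $A$ given $B$, and then to the variables $\mathrm{kl}(B_{uv},p)$. Simultaneously for all these choices,

$$L(A,s)-L_U(A,s)\le I(D-D(U))-\sum_{\{u,v\}\subset U^c}\mathrm{kl}(B_{uv},\bar B_{s_us_v})+n^{7/4}.\tag{5}$$

For each choice, fix $V'\subset V$ with $|V'|\ge|V|/4$ and $s(V')\cap V'=\emptyset$. Such a set exists: for a uniformly random $\Theta\subset[n]$, the set $\{u\in V\cap\Theta:s_u\notin\Theta\}$ has expected size $|V|/4$. Condition on the entries of $B$ with both indices outside $V'$. The variables $(B_{uv}-\bar B_{s_us_v})^2$, for dyads inside $V'$, are then independent with means at least $\sigma^2$. By the inequalities of Pinsker and Hoeffding, the sum in (5) is at least $\sigma^2|V|^2/16-Cn^{7/4}$, again simultaneously.

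Adding (4) and (5), and using (1), gives

$$L(A,s)\le ID-\tfrac\varepsilon2|U|\log k-\tfrac{\sigma^2}{16}|V|^2+Cn^{7/4}.$$

Since $\log k\ge cn\ge c|U|$, this proves (3). ∎

The next lemma is the main step.

**Lemma A.3 (Short lists).** *Let $h=n^3$. With probability tending to one, $B$ has the following property. For every $H\in\mathcal B_h$ there is a nonempty set $\Sigma(H)\subset[k]$ of size at most $n^8$ such that*

$$P_H^n\big(A\text{ has a fit with more than }n^{4/5}\text{ labels outside }\Sigma(H)\big)\le2/n.$$

*Proof.* Rounding the entries of $H$ to multiples of $n^{-3}$ changes $P_H$ by at most $1/n$ in total variation. It thus suffices to prove the bound $1/n$ for rounded matrices. There are at most $e^R$ of them, where $R=n^7$.

Fix a rounded $H$, and draw $A^1,\dots,A^R$ independently from $P_H$, independently of $B$. Let $\mathcal E$ be the event that these networks have fits $s^1,\dots,s^R$ such that, for every $l$, the set

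$$U_l=\{u:\ s^l_u\text{ does not occur in }s^1,\dots,s^{l-1}\}$$

has more than $n^{4/5}$ elements.

Suppose that $B$ is such that no suitable set $\Sigma(H)$ exists. We can then try to construct the fits one at a time. The labels already used form a set of size at most $Rn=n^8$, so each step succeeds with conditional probability greater than $1/n$. For such $B$,

$$\mathbb P(\mathcal E\mid B)\ge n^{-R}.\tag{6}$$

Now fix the networks and let $B$ be random. Fix injective labelings $s^1,\dots,s^R$ with all $|U_l|>n^{4/5}$. We have $n^{7/4}=o(|U_l|\log k)$. If the labelings are fits, (1) therefore gives

$$\sum_lL_{U_l}(A^l,s^l)\ge(1+\varepsilon/4)\log k\sum_l|U_l|.$$

Every entry of $B$ in the $l$-th sum has an index that was not used earlier, and $s^l$ is injective. So all the entries on the left are distinct. By (2) and Markov's inequality, the displayed event has probability at most $\prod_lk^{-(1+\varepsilon/4)|U_l|}$.

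Given the earlier labelings and $U_l$, there are at most $k^{|U_l|}n^{8n}$ choices of $s^l$. Hence

$$\mathbb P(\mathcal E)\le\Big(2^nn^{8n}k^{-\varepsilon n^{4/5}/4}\Big)^R\le e^{-Rn^{3/2}}.$$

By (6), the probability that no suitable $\Sigma(H)$ exists is at most $n^Re^{-Rn^{3/2}}$. A union bound over the $e^R$ matrices completes the proof. ∎

**Lemma A.4 (Subsampling).** *Let $\Omega$ and $\Sigma$ be finite sets, and let $\psi:(\Omega\times\Sigma)^2\to[-1,1]$. Let $x_1,\dots,x_q$ be i.i.d. uniform on $\Omega$, with $q\ge9$. Then, with an absolute constant $C$,*

$$\mathbb E\max_{s\in\Sigma^q}\frac{\sum_{u\ne v}\psi(x_u,s_u;x_v,s_v)}{q(q-1)}\le\max_{\phi:\Omega\to\Sigma}\frac{\sum_{x,y}\psi(x,\phi(x);y,\phi(y))}{|\Omega|^2}+\frac{C\sqrt{\log|\Sigma|}}{q^{1/4}}+\frac2{|\Omega|}.$$

*Proof.* Choose $s$ uniformly among the maximizers. The variables $Y_u=(x_u,s_u)$ are then exchangeable, and the left side equals $\mathbb E\psi(Y_u;Y_v)$ for any $u\ne v$. Write $\mathrm{MI}$ for mutual information, and let $t_0=\lfloor\sqrt q\rfloor$.

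Since the $x_u$ are independent, for $t\le t_0$ we have

$$\mathrm{MI}(x_q;Y_{1:t})\le\frac{\mathrm{MI}(x_{t+1:q};Y_{1:t})}{q-t}\le\frac{t\log|\Sigma|}{q-t}\le\frac{2\log|\Sigma|}{\sqrt q}.\tag{7}$$

Adding the entropy of $s_q$ gives $\mathrm{MI}(Y_q;Y_{1:t_0})\le2\log|\Sigma|$. By the chain rule, some $t<t_0$ satisfies

$$\mathrm{MI}(Y_q;Y_{t+1}\mid Y_{1:t})\le2\log|\Sigma|/t_0.\tag{8}$$

Let $\mu$ be the common conditional law of $Y_q$ and $Y_{t+1}$ given $Y_{1:t}$. Replace their conditional joint law by $\mu\otimes\mu$. Then replace the first marginal of $\mu$ by the uniform law, keeping the kernel $\mu(s\mid x)$, chosen arbitrarily where it is undefined. By (7), (8) and Pinsker's inequality, these two steps change the expectation of $\psi$ by at most $C\sqrt{\log|\Sigma|}\,q^{-1/4}$.

Finally, draw $\phi(x)$ from $\mu(\cdot\mid x)$, independently for each $x$. The expected value of the objective on the right agrees with the modified expectation except on the diagonal $x=y$, which has mass $1/|\Omega|$. ∎

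**Proof of Proposition 3.1.** Fix $B$ with the properties in Lemmas A.2 and A.3. Let $B'$ satisfy $\mathrm{TV}(P_B,P_{B'})\le\tau$, and note that $\tau\log n\to0$. All error terms below are uniform in $B$ and $B'$.

*Step 1: from networks to submatrices.* Draw $x_1,\dots,x_h$ i.i.d. uniform on $[k]$, and put $H=B'[x]$. Draw $A$ from $P_H$, with latent labels $y\in[h]^n$. When $y$ is injective, the labels $x_{y_u}$ are i.i.d. uniform. So the law of $A$ is within $1/n$ of $P_{B'}$, and within $\tau+1/n$ of $P_B$.

By the two lemmas, with probability at least $1-\tau-4/n$, the network $A$ has a fit with at most $n^{4/5}$ labels outside $\Sigma(H)$. Replacing those labels by an element of $\Sigma(H)$ changes $L$ by $O(n^{9/5}\log n)$. Since always $|L|\le CD\log n$,

$$\mathbb E\max_{s\in\Sigma(H)^n}L(A,s)\ge(I-o(1))D.$$

Given $H$ and $y$, the difference $L(A,s)-\sum_{u<v}\ell(H_{y_uy_v},B_{s_us_v})$ is a sum of $D$ independent centered terms of size $O(\log n)$. Its expected maximum over at most $n^{8n}$ labelings is $O((n\log n)^{3/2})=o(D)$. We may thus replace $A_{uv}$ by $H_{y_uy_v}$ in the last display.

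For each $H$, apply Lemma A.4 with $\Omega=[h]$, $\Sigma=\Sigma(H)$ and $q=n$, dividing $\ell$ by $C\log n$. After rescaling, the error is $O(n^{-1/4}\log^{3/2}n)$. We obtain

$$\mathbb E\max_{s\in[k]^h}\frac1{h^2}\sum_{a,b}\ell(B'_{x_ax_b},B_{s_as_b})\ge I-o(1).$$

*Step 2: from submatrices to the whole matrix.* The terms with $a=b$ are negligible. Apply Lemma A.4 again, now with $\Omega=\Sigma=[k]$ and $q=h$. The error is $O(n^{-1/4}\log n)$. Hence some map $\phi:[k]\to[k]$ satisfies

$$\frac1{k^2}\sum_{x,y}\ell(B'_{xy},B_{\phi(x)\phi(y)})\ge I-o(1).\tag{9}$$

*Step 3: the map recovers the labels.* Couple $(z,A)$, drawn from $B$, with $(z',A')$, drawn from $B'$, so that $\mathbb P(A\ne A')\le\tau$. By (9), $\mathbb EL(A',\phi(z'))\ge(I-o(1))D$. Outside an event of probability at most $\tau+1/n$, we have $A=A'$, and (3) applies to $s=\phi(z')$. Taking expectations gives $\mathbb E\,d_H(\phi(z'),z)^2=o(n^2)$.

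Each $z_u$ is uniform, so the image of $\phi$ has $(1-o(1))k$ elements. Thus $\phi$ agrees with a permutation $\pi$ on all but $o(k)$ points, and

$$\mathbb E\,d_H(\pi(z'),z)=o(n).\tag{10}$$

For some dyad $\{u,v\}$, the triples $(z_u,z_v,A_{uv})$ and $(\pi(z'_u),\pi(z'_v),A'_{uv})$ therefore coincide with probability $1-o(1)$. The total variation distance between their laws is exactly $k^{-2}\sum_{x,y}|B'_{xy}-B_{\pi(x)\pi(y)}|$. ∎

### A.2 Proof of Proposition 3.2

We construct rooted motif densities that behave like independent standard variables, and combine them into approximate indicators of single blocks. In a disjoint union of copies of members of a family of graphs, call two vertices *twins* if they are copies of the same vertex of the same member.

**Lemma A.5 (A family of motifs).** *There is an absolute $c_1>0$ such that, for large $m$, some family $\mathcal H$ of at least $e^{c_1m^2}$ graphs on $[m]$ has the following properties.*

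*(a) Each member is connected, and its independent sets have at most $m/1000$ vertices.*

*(b) For distinct vertices $u,u'$ of a member, at least $m/5$ other vertices are adjacent to $u$ and not to $u'$.*

*(c) Take a disjoint union of at most four copies of members, with repetitions allowed. Among any $\lceil m/100\rceil$ disjoint pairs of non-twin vertices, some two pairs are joined by exactly one edge.*

*Proof.* Draw $2\lceil e^{c_1m^2}\rceil$ independent uniform graphs. Each satisfies (a) and (b) with probability $1-o(1)$. With high probability, at least half of them do.

For (c), fix the copies and the pairs. Each pair shares an original vertex with at most six other pairs. So we can select at least $m/700$ pairs whose originals are all distinct, and at least $m/2800$ of these meet a common copy. The number of edges between two of the latter pairs is Binomial$(i,1/2)$ for some $1\le i\le4$. It equals one with probability at least $1/4$, and these events are independent.

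The failure probability is thus at most $e^{-c_2m^2}$ for an absolute $c_2>0$. There are $\exp(4c_1m^2+O(m\log m))$ choices of copies and pairs, so $c_1=c_2/5$ works. ∎

Take $m=\lceil\sqrt{2\log k/c_1}\rceil$, so that $|\mathcal H|\ge k^2$. Put $X=(B-p)/\sigma$, entrywise. Its entries are centered, have variance one, and are bounded by $\beta=1/\sigma$. For $x\in[k]$ and $H\in\mathcal H$, define

$$a_x(H)=k^{-m/2}\sum_{s\in[k]^m}\ \prod_{u=1}^mX_{xs_u}\prod_{\{u,v\}\in E(H)}X_{s_us_v}.$$

**Lemma A.6 (Moments).** *Let $i\ne j$ and $r\in\{2,4\}$. Uniformly over $x_1,\dots,x_r\in\{i,j\}$ and $H_1,\dots,H_r\in\mathcal H$,*

$$\mathbb E\prod_{l=1}^ra_{x_l}(H_l)=\#\{\text{pairings of }[r]\text{ that match equal }(x_l,H_l)\}+O(k^{-1+o(1)}).$$

*Moreover, for distinct members $H$ and $H'$,*

$$\big|\mathbb E\,a_i(H)a_j(H)a_i(H')a_j(H')\big|\le k^{-2+o(1)}.$$

*Proof.* Expand the product over labelings of the $rm$ vertices of the disjoint union of the $H_l$. Each labeling gives a monomial $w$ in the entries of $X$. Call a label *free* if it is not $i$ or $j$. Let $f$ be the number of distinct free labels used, and define the integer $e=rm/2-f$.

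Group the labelings into patterns, two labelings having the same pattern if they differ by a renaming of the free labels. There are at most $(4m+2)^{4m}=k^{o(1)}$ patterns. Each contributes at most $k^{-e}|\mathbb Ew|$ in absolute value. Since $|w|\le\beta^{4m^2}=k^{O(1)}$, the patterns with $e\ge m/1000$ contribute less than any fixed power of $1/k$.

Consider a pattern with $e<m/1000$ and $\mathbb Ew\ne0$. No entry of $X$ occurs exactly once in $w$. A free label used once defines a *singleton*, and a free label used twice defines a *pair*. Let $g$ be the number of singletons, and $t$ the number of vertices that are neither singletons nor in pairs. Then

$$f\le g+\frac{rm-g-t}2+\frac t3,\qquad\text{so that}\qquad t\le6e+3g.$$

Two singletons cannot be adjacent, so $g\le m/250$ by (a). By (c), there are at most $m/100$ non-twin pairs. Hence fewer than $m/5$ vertices lie outside twin pairs.

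Suppose that $\{u,u'\}$ is a non-twin pair. By (b), $u$ has a neighbor $v$ that lies in a twin pair and whose original is not adjacent to the original of $u'$. These two pairs are joined by exactly one edge, which is impossible. Likewise, a singleton would have a neighbor in a twin pair, and would be joined to that pair by exactly one edge. Therefore $g=0$, all pairs are twin pairs, and $0\le t\le6e$.

At most $tm$ factors of $w$ involve the $t$ exceptional vertices. Among the other factors, each entry of $X$ occurs at most twice. So $|\mathbb Ew|\le\beta^{6em}$, where $\beta^{6m}=k^{o(1)}$. For $e_0\in\{1,2\}$, the patterns with $e\ge e_0$ thus contribute at most $k^{-e_0+o(1)}$.

If $e=0$, all vertices lie in twin pairs. The partners of two adjacent vertices must lie in a common copy, or their edge would give an unrepeated entry. By connectedness, whole copies are paired. Paired copies must have the same root $x_l$, for the same reason. Each such pattern has $\mathbb Ew=1$ and contributes $1-O(m^2/k)$. This proves the first claim.

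For the second claim, take a twin pair in the two copies of $H$, with label $y$. Its root factors are $X_{iy}$ and $X_{jy}$, and both entries must occur again. So the copies of $H$ contain a vertex labeled $i$ and a vertex labeled $j$. The same holds for $H'$. As there are no singletons, $f\le(4m-4)/2$, that is, $e\ge2$. ∎

**Proof of Proposition 3.2.** Put $K_{ix}=|\mathcal H|^{-1}\sum_Ha_i(H)a_x(H)$. Lemma A.6 gives $\mathbb E(K_{ii}-1)^2=o(1)$, and $\mathbb EK_{ij}^2\le k^{-2+o(1)}$ for $j\ne i$.

Let $g_i=(K_{ix}^2)_{x\in[k]}$, and let $\mathbf e_i$ be the $i$-th unit vector. Then $\mathbb E\|g_i-\mathbf e_i\|_1=o(1)$. By Markov's inequality, with probability tending to one there is a set $J$ of $(1-o(1))k$ indices on which $\|g_i-\mathbf e_i\|_1=o(1)$ uniformly. Fix such a $B$.

Given $B'$, define $X'=(B'-p)/\sigma$, and define $a'_x(H)$ from $X'$ as above. Put

$$g'_i(x)=\Big(|\mathcal H|^{-1}\sum_Ha_i(H)\,a'_x(H)\Big)^2,$$

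and consider the three quantities

$$\sum_xg'_i(x),\qquad\sum_xg'_i(x)g'_j(x),\qquad\sum_{x,y}g'_i(x)X'_{xy}g'_j(y).\tag{11}$$

Let $n\ge4m+2$. After expansion, each of them is a linear combination of the moments

$$\mathbb E_{A\sim P_{B'}}\prod_{\{u,v\}\in E(F)}\frac{A_{uv}-p}{\sigma}$$

of simple graphs $F$ with at most $4m+2$ vertices. The coefficients depend only on $B$. Since $|a_i(H)|\le k^{m/2}\beta^{m^2}$, their absolute values sum to at most $k^{4m+O(1)}$. The integrands are bounded by $k^{O(1)}$. So if $\mathrm{TV}(P_B,P_{B'})\le k^{-5m}$, each quantity in (11) is within $o(1)$ of its value at $B'=B$.

For $i\in J$, the nonnegative vector $g'_i$ then satisfies $\|g_i'\|_1=1+o(1)$ and $\|g_i'\|_2^2=1+o(1)$. Its largest coordinate is therefore $1-o(1)$, and it is within $o(1)$ in $\ell^1$ of a unit vector $\mathbf e_{\phi(i)}$. The second quantity in (11) shows that $\phi$ is injective on $J$. The third gives $X'_{\phi(i)\phi(j)}=X_{ij}+o(1)$ uniformly for $i,j\in J$.

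Extend $\phi$ to a permutation and take $\pi=\phi^{-1}$. The proposition follows with $C_0=6\sqrt{2/c_1}$. ∎

### A.3 Proof of Proposition 3.3

Here $n=\lfloor(1-\varepsilon)n^\star\rfloor$, so $In/2\le(1-\varepsilon)\log k$. Put $v=\lfloor\sqrt{\log k}\rfloor$.

*Step 1: repeated labels.* The labels $z$ partition the nodes into $r$ classes of equal label. The law of this partition does not depend on $B$. With $j=n-r$, we have $\mathbb P(j\ge v)\le(n^2/k)^v$. We discard this event and condition on a partition with $j<v$. The labels of the classes then form a uniform injection $y:[r]\to[k]$.

For a symmetric $r\times r$ array $b$, let $P(A\mid b)$ be the law of the network with these connection probabilities between classes. Let $\bar P$ be its average when the entries of $b$ are i.i.d. with law $\nu$. The ratio $\Lambda(A,b)=P(A\mid b)/\bar P(A)$ is a product over unordered pairs of classes, including diagonal pairs. For $U\subset[r]$, let $\Lambda_U$ be the product of the factors inside $U$.

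The conditional law of $A$ given $B$ and the partition has $\bar P$-density $\langle\Lambda\rangle$, where

$$\langle f\rangle(A,B)=\mathbb E_y\,f(A,B[y]).$$

Norms below are taken with $A\sim\bar P$ independent of $b$ and $B$.

A factor of $\Lambda$ that involves $d$ dyads is at most $e^{Cd}$. Indeed, if $\nu$ charges $(0,1)$, its denominator is at least $\kappa^{d+1}$ for some $\kappa>0$. Otherwise its nonzero denominators are at least $\min(p,1-p)$.

*Step 2: truncation.* Define

$$\theta_s=\begin{cases}C(s+j)^2,&s<n^{3/4},\\(1-\varepsilon/2)\,s\log k,&s\ge n^{3/4}.\end{cases}$$

Let $\mathcal G$ be the event that $\log\Lambda_U\le\theta_{|U|}$ for all $U\subset[r]$. This inequality is automatic when $|U|<n^{3/4}$.

Let $s=|U|\ge n^{3/4}$, and consider the true joint law of $(A,b)$. At most $2v$ nodes lie in classes of size two or more. The factors involving these classes contribute at most $Cv(s+v)=o(s\log k)$ to $\log\Lambda_U$. The remaining factors contribute a sum of at most $sn/2$ i.i.d. terms, each bounded above and with mean $I$. By Chernoff's bound, this sum exceeds $(1-2\varepsilon/3)s\log k$ with probability at most $k^{-cs}$.

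Put $f=\Lambda\mathbf 1_{\mathcal G}$. A union bound over $U$ gives

$$\|\Lambda-f\|_1\le e^{-cn^{7/4}}.\tag{12}$$

*Step 3: orthogonal decomposition.* For fixed $A$, let $E_U$ integrate out the entries of $b$ that are not inside $U$. Then $E_UE_{U'}=E_{U\cap U'}$ and $E_U\Lambda=\Lambda_U$. For any function $g$, put

$$g^{[U]}=\sum_{U'\subset U}(-1)^{|U\setminus U'|}E_{U'}g.$$

These components are orthogonal and sum to $g$. Moreover, $E_{U'}g^{[U]}=0$ unless $U\subset U'$.

Let $|U|=s$. We have $0\le E_Uf\le\min(\Lambda_U,e^{\theta_s})$ and $\|\Lambda_U\|_1=1$. Hence $\|f^{[U]}\|_2^2\le\|E_Uf\|_2^2\le e^{\theta_s}$.

The variables $f^{[U]}(A,B[y])$ and $f^{[U]}(A,B[y'])$ are orthogonal unless $y(U)=y'(U)$. For independent $y$ and $y'$, this equality has probability $1/\binom ks\le(n/k)^s$. Therefore

$$\big\|\langle f^{[U]}\rangle\big\|_2^2\le(n/k)^se^{\theta_s}.\tag{13}$$

Also $\sum_U\|(\Lambda-f)^{[U]}\|_1\le3^n\|\Lambda-f\|_1$. For $v\le s<n^{3/4}$ we have $\theta_s=o(s\log k)$. Combining (12) and (13) gives

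$$\Big\|\langle\Lambda\rangle-\sum_{|U|<v}\langle\Lambda^{[U]}\rangle\Big\|_1\le3^ne^{-cn^{7/4}}+\sum_{s=v}^nn^s(n/k)^{s/2}e^{\theta_s/2}\le k^{-(1/2-o(1))v}.\tag{14}$$

*Step 4: the statistic.* The retained sum in (14) is a linear combination of the quantities $\langle\Lambda_U\rangle$ with $|U|<v$. The absolute values of its coefficients sum to at most $3^n$.

Each $\langle\Lambda_U\rangle$ is a function of $B$ that is specified by a graph on fewer than $2v$ nodes and a partition of these nodes. Over all choices of $A$, $U$ and the partition, the number of such functions is at most

$$2v\cdot2^{2v^2}(2v)^{2v}\le k^{3/2}.$$

Their values lie in $[0,k^{O(1)}]$. Let $T(B)$ list these values, rounded to multiples of $3^{-n}k^{-v}$. It takes at most $\exp(k^{7/4})$ values.

Substitute the rounded values in the retained sum, multiply by $\bar P$, and average over the partitions with $j<v$. This gives a signed measure that depends only on $T(B)$. By (14), its expected $\ell^1$ distance to $P_B$ is at most $k^{-(1/2-o(1))v}$. Replacing it by a nearest probability law at most doubles the distance. This proves (i).

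*Step 5: one label.* For (ii), condition on $j=0$, which has probability $1-o(1)$, and on $y_1=x$. Now $\bar P$ is the Erdős–Rényi law with parameter $p$, and $\Lambda^{[\emptyset]}=1$, $\Lambda^{[\{1\}]}=0$.

For any other $U$, put $s'=|U\setminus\{1\}|\ge1$. The argument for (13) gives the bound $(n/(k-1))^{s'}e^{\theta_{|U|}}$. Since $j=0$, we have $\theta_{|U|}\le(1-\varepsilon/3)s'\log k$ for all such $U$. Summing as in (14) shows that the conditional density of $A$ is $1+o(1)$ in $L^1$, uniformly in $x$. Since $z_1$ and $B$ are independent, (ii) follows. ∎

### A.4 Proof of Theorem 3.4

Let $\tau\in(0,1)$ and $G=\lceil8D/\tau^2\rceil$. Every $b\in[0,1]$ has a rounding $b^\circ\in\{0,1/G,\dots,1\}$ with

$$b^\circ\ge(1-1/G)\,b\qquad\text{and}\qquad1-b^\circ\ge(1-1/G)(1-b).$$

Hence $P_{\widehat B^\circ}\ge(1-1/G)^DP_{\widehat B}$ pointwise. It follows that $\mathrm{TV}(P_{\widehat B^\circ},P_{\widehat B})\le\tau$, and that the likelihood ratio of $\widehat B^\circ$ against $B$ is at least $e^{-M\tau^2/4}$.

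If a fixed $B'$ has $\mathrm{TV}(P_B,P_{B'})>\tau$, then $\sum_A\sqrt{P_B(A)P_{B'}(A)}\le e^{-\tau^2/2}$. Markov's inequality, applied to the square root of its likelihood ratio, shows that this ratio reaches $e^{-M\tau^2/4}$ with probability at most $e^{-3M\tau^2/8}$. A union bound over rounded matrices gives

$$\mathbb P\big(\mathrm{TV}(P_B,P_{\widehat B})>2\tau\mid B\big)\le(G+1)^{k^2}e^{-3M\tau^2/8}.$$

Take $2\tau=(\log k)^{-1/4}$ in case (i), and $2\tau=\exp(-C_0(\log k)^{3/2})$ in case (ii). As $n\le k$, the right side tends to zero in both cases. Total variation does not increase when nodes are deleted, so Propositions 3.1 and 3.2 apply. The loss is at most one, and at most the mean absolute error after permutation. Hence the MISE tends to zero.

For the last claim, let $n_0=\lceil(1+\varepsilon)n^\star\rceil$. Condition on $B$ and $B'=\widehat B$ in the good events above. Let $\widehat s$ maximize $L(A,\cdot)$ on the first $n_0$ nodes of the new network. By Lemma A.2, $\widehat s$ recovers their labels with $o(n_0)$ expected errors under $B$. By the coupling in (10), $\pi^{-1}(\widehat s)$ does the same under $B'$.

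Choose a node $u\le n_0$ for which both error probabilities are $o(1)$. Under $B'$, the rule $\widehat z_u$ is the Bayes classifier, so its error probability is also $o(1)$. The event $\{\pi(\widehat z_u)=\widehat s_u\}$ concerns only the network, and has probability $1-o(1)$ under $P^n_{B'}$. The same then holds under $P^n_B$. So $\pi(\widehat z_u)=z_u$ with probability $1-o(1)$, and by exchangeability this holds for each node. ∎

### A.5 Proof of Theorem 3.5

**Lemma A.7 (A fixed guess).** *For every fixed graphon $W$ and $\eta\in(0,\sigma^2)$,*

$$\mathbb P\big(\delta^2(W,W_B)<\sigma^2-\eta\big)\le e^{-c\eta^2k^2}$$

*for all large $k$, uniformly in $W$.*

*Proof.* For $\xi\in[0,1]^k$, put $\Delta(\xi)=k^{-2}\sum_{x\ne y}(W(\xi_x,\xi_y)-B_{xy})^2$. Its mean over $B$ is at least $\sigma^2(1-1/k)$. By Hoeffding's inequality and Fubini's theorem, the set $\Xi=\{\xi:\Delta(\xi)\le\sigma^2-\eta/2\}$ has expected Lebesgue measure at most $e^{-c\eta^2k^2}$.

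Suppose that a map $\varphi$ achieves a loss below $\sigma^2-\eta$. Draw $u_x$ uniformly from the $x$-th block, independently, and put $\xi_x=\varphi(u_x)$. Then $\mathbb E_\xi\Delta(\xi)<\sigma^2-\eta$, so $\xi\in\Xi$ with probability at least $\eta/2$. The density of $\xi$ is at most $k^k$, because $\varphi$ preserves measure. Hence $\Xi$ has measure at least $\eta k^{-k}/2$. Markov's inequality concludes the proof, with a smaller $c$. ∎

**Proof of Theorem 3.5.** In case (i), enlarge every network with at most $(1-\varepsilon)n^\star$ nodes to size $\lfloor(1-\varepsilon)n^\star\rfloor$. This only adds information. Then replace these networks by independent draws from $Q_{T(B)}$. By Proposition 3.3 and the bound on $M$, the joint law of $B$ and the data changes by $o(1)$ in total variation.

The estimator is now a function of $T(B)$, of the larger networks, and of auxiliary randomness independent of $B$. The first two together take $\exp(o(k^2))$ values. Given the auxiliary randomness, the estimator therefore belongs to a list of $\exp(o(k^2))$ graphons that does not depend on $B$. By Lemma A.7 and a union bound, all of them have loss at least $\sigma^2-\eta$ with probability tending to one. Since $\eta$ is arbitrary, (i) follows.

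In case (ii), enlarge all networks to $n=\lfloor(2-\varepsilon)\sqrt{\log_2k}\rfloor$ nodes. Then $P_B$ is a vector of $2^D\le k^{2-3\varepsilon/2}$ probabilities. Let $T(B)$ be this vector rounded to multiples of $1/(Mk^3)$. It takes $\exp(o(k^2))$ values and determines $P_B$ to within $1/(Mk)$ in total variation. The same argument applies. ∎
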